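# Generalized Variational and Quasi-Variational Inequalities with Sequentially Pseudo-Monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty weak\* compact convex subset of a dual Banach space. We consider locally bounded operators on $K$, with nonempty weak\* compact convex values, which are pseudo-monotone along weak\* convergent sequences. We prove that all the associated variational inequalities have nonempty weak\* compact solution sets if and only if every weak\* sequentially closed subset of $K$ is weak\* closed. For bounded operators and Mosco continuous constraints, existence extends to quasi-variational inequalities. If some *convex* sequentially closed subset of $K$ is not closed, we construct a bounded operator of this kind with no solution at all. It follows that, under the Proper Forcing Axiom, Browder's existence theorem holds for the weak\* topology of a dual space exactly when the predual has Corson's property (C).

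## I. INTRODUCTION

Pseudo-monotonicity is the usual hypothesis for variational inequalities whose operator is neither monotone nor weakly continuous. Let $X$ be a real Banach space, $K\subset X$ a convex set, and $F:K\to 2^{X^*}$. The generalized variational inequality $GVI(K,F)$ asks for

$$x_0\in K \text{ and } y_0\in F(x_0) \text{ with } \langle y_0,x_0-u\rangle\le 0 \text{ for every } u\in K.$$

Given also $G:K\to 2^K$, the generalized quasi-variational inequality $GQVI(K,F,G)$ asks for

$$x_0\in G(x_0) \text{ and } y_0\in F(x_0) \text{ with } \langle y_0,x_0-u\rangle\le 0 \text{ for every } u\in G(x_0).$$

In both problems we call $x_0$ a solution.

Two definitions of pseudo-monotonicity are in use. That of Brezis [3] involves filters or nets, and it gives existence on arbitrary compact convex sets [3, 4]. That of Browder and Hess [5, 6] involves only sequences. It is the one which can be checked by dominated convergence or by extracting subsequences, and its theory was developed in reflexive spaces.

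Lunsford [14, Theorem 5.2] used the sequential definition with no continuity assumption on $F$, taking $X$ reflexive and $K$ almost $\sigma$-compact. She dispensed with reflexivity only under a condition which confines the solutions to a norm compact set [14, Theorem 5.3]. These hypotheses serve to produce a convergent sequence of approximate solutions. In a nonreflexive dual space weak\* compactness is still available, and one is led to ask which countability property of $K$ the sequential definition really requires.

Call $K$ *sequential* if its sequentially closed subsets are closed, and *convexly sequential* if this holds for its convex subsets. For weak\* compact convex $K$ and the operators specified in Section II, we prove the following.

* $K$ is sequential if and only if $GVI(K,F)$ always has a nonempty compact solution set (Theorems 3.1 and 3.3).
* If $GVI(K,F)$ always has a solution, then $K$ is convexly sequential (Theorem 3.2).

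These theorems use no additional axioms. Under the Proper Forcing Axiom the two properties are known to coincide for dual unit balls [16], and we then obtain a characterization of existence alone. Without that axiom we do not close the gap between them. Section IV compares the various conditions on $K$, and Section V treats coercive operators and the classical dual spaces.

## II. PRELIMINARIES

Throughout, $Y$ is a norm closed subspace of $X^*$ such that $\|x\|=\sup\{\langle e,x\rangle: e\in Y,\ \|e\|\le1\}$ for all $x\in X$, and $\tau=\sigma(X,Y)$. Thus $\tau$ is the weak topology if $Y=X^*$, and the weak\* topology if $X=Y^*$. We write $x_n\rightharpoonup x$ for $\tau$-convergence. The norm is $\tau$-lower semicontinuous, and $\tau$-compact sets are bounded. The space $X^*$ carries its weak\* topology $\sigma(X^*,X)$. We denote open and closed balls by $B(x;r)$ and $\overline B(x;r)$, and the norm distance to a set $C$ by $d(\cdot,C)$.

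The terms *sequential*, *convexly sequential*, *sequentially closed*, and *sequentially compact* refer to $\tau$. A set $K$ is *Fréchet–Urysohn* if each point of $K$ in the $\tau$-closure of a subset is the $\tau$-limit of a sequence from that subset. A compact sequential set is sequentially compact, since the tails of a sequence with no convergent subsequence would be closed sets with empty intersection.

Let $K$ be convex. We call $F:K\to2^{X^*}$ *admissible* if it has the following three properties.

(a) Its values are nonempty, convex, and weak\* compact.

(b) It is sequentially bounded in the sense of [14], that is, $\bigcup_nF(x_n)$ is bounded whenever $x_n\to x$ in norm in $K$. Equivalently, $F$ is locally bounded for the norm topology.

(c) It is pseudo-monotone. This means that if $x_n\rightharpoonup x$ in $K$, $y_n\in F(x_n)$, and $\limsup\langle y_n,x_n-x\rangle\le0$, then for each $u\in K$ some $y_u\in F(x)$ satisfies
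$$\langle y_u,x-u\rangle\le\liminf_{n\to\infty}\langle y_n,x_n-u\rangle .$$

For admissible $F$ we put
$$f(x,u)=\min_{y\in F(x)}\langle y,x-u\rangle .$$
This function is norm continuous in $u$. Applying (c) to subsequences, with $u=x$, gives
$$\liminf_{n\to\infty} f(x_n,x)\ge0\qquad\text{whenever }x_n\rightharpoonup x\text{ in }K. \tag{2.1}$$

Our first lemma is a special case of Kneser's minimax theorem [13].

**Lemma 2.1.** *Let $F$ be admissible and $D\subset K$ nonempty and convex. If $f(x,w)\le\varepsilon$ for all $w\in D$, then a single $y\in F(x)$ satisfies $\langle y,x-w\rangle\le\varepsilon$ for all $w\in D$.*

**Lemma 2.2.** *Let $F$ be admissible and $D\subset K$ convex. Suppose $x_n\in K$, $x_n\rightharpoonup x\in D$, and $f(x_n,\cdot)\le\varepsilon_n$ on $D$, where $\varepsilon_n\to0$. Then $f(x,\cdot)\le0$ on $D$.*

*Proof.* Lemma 2.1 gives $y_n\in F(x_n)$ with $\langle y_n,x_n-w\rangle\le\varepsilon_n$ for all $w\in D$. The choice $w=x$ allows us to apply (c). ∎

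The functionals in $F(x)$ need not be $\tau$-continuous. The next lemma shows that pseudo-monotonicity forces a substitute for this. Its proof uses the standard device of minimal convex valued upper semicontinuous maps (see [19, Section 7]).

**Lemma 2.3.** *Let $K$ be bounded and convex and $F$ admissible. There is a locally bounded map $M:K\to2^{X^*}$, with nonempty convex values and a norm$\times$weak\* closed graph, which is bounded if $F$ is bounded, and for which the functions*
$$g(x,u)=\min_{y\in M(x)}\langle y,x-u\rangle,\qquad g_k(x,u)=\inf\{\langle y,x-u\rangle: y\in M(K\cap B(x;1/k))\}$$
*have the following properties:*

(i) *$f\le g$, and $g_k$ increases pointwise to $g$.*

(ii) *Each $g_k(x,\cdot):K\to[-\infty,\infty)$ is sequentially $\tau$-upper semicontinuous.*

*Proof.* Put $\widetilde F(x)=\bigcap_{r>0}\overline{\rm co}\,F(K\cap B(x;r))$, with weak\* closures. This map is locally bounded and has a closed graph and nonempty convex values. By Zorn's lemma and compactness of the values, it contains a map $M$ which is minimal with these properties. Any bound for $F$ is a bound for $M$, and $M$ is norm to weak\* upper semicontinuous. The latter fact gives $g_k\uparrow g$.

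Let $y\in M(x)$ and $u\in K$. There are $x_n\in K\cap B(x;1/n)$ and $y_n\in F(x_n)$ with $\langle y_n,x-u\rangle<\langle y,x-u\rangle+1/n$. By (b), $\langle y_n,x_n-x\rangle\to0$. Hence (c) gives $f(x,u)\le\langle y,x-u\rangle$, which proves (i).

For (ii), let $u_n\rightharpoonup u$ in $K$ and $g_k(x,u)<c$. Put
$$U=K\cap B(x;1/k),\qquad H=\{y\in X^*:\langle y,x-u\rangle<c\}.$$
Removing $U\times H$ from the graph of $M$ leaves a strictly smaller closed graph with convex values. By minimality one of these values is empty, so $M(z)\subset H$ for some $z\in U$. Since $M$ is upper semicontinuous and $K$ is bounded, there is $t\in(0,1)$ such that all the points $z_n=(1-t)z+tu_n$ lie in $U$ and satisfy $M(z_n)\subset H$.

Choose $y_n\in M(z_n)$. We have $z_n\rightharpoonup z'=(1-t)z+tu$, and by (i),
$$t\langle y_n,u_n-u\rangle=\langle y_n,z_n-z'\rangle\ge f(z_n,z').$$
It now follows from (2.1) that
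$$\limsup_{n\to\infty} g_k(x,u_n)\le\limsup_{n\to\infty}\big[\langle y_n,x-u\rangle-\langle y_n,u_n-u\rangle\big]\le c .\qquad ∎$$

The last lemma will be used to construct operators.

**Lemma 2.4.** *Let $\Phi:X\times X\to\mathbb R$ satisfy the following conditions:*

(i) *The functions $\Phi(x,\cdot)$ are convex and, on each bounded set, have a common Lipschitz constant.*

(ii) *If $x_n\rightharpoonup x$, then $\delta_n=\Phi(x_n,x_n)-\Phi(x_n,x)$ satisfies $\liminf\delta_n\ge0$. If moreover $\delta_n\to0$, then $\Phi(x_n,w)\to\Phi(x,w)$ for every $w\in X$.*

*Let $F(x)$ be the subdifferential of $\Phi(x,\cdot)$ at $x$. Then $F$ is admissible on $X$, is bounded on bounded sets, and satisfies $f(x,w)\ge\Phi(x,x)-\Phi(x,w)$.*

*Proof.* Only (c) needs an argument. Let $x_n\rightharpoonup x$, $y_n\in F(x_n)$, and $\limsup\langle y_n,x_n-x\rangle\le0$. Since $\langle y_n,x_n-x\rangle\ge\delta_n$, both sequences tend to $0$. For $u\in X$, $t\in(0,1)$, and $w=x+t(u-x)$ we have
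$$(1-t)\langle y_n,x_n-x\rangle+t\langle y_n,x_n-u\rangle\ge\delta_n+\Phi(x_n,x)-\Phi(x_n,w).$$
Therefore
$$\liminf_{n\to\infty}\langle y_n,x_n-u\rangle\ge\frac{\Phi(x,x)-\Phi(x,x+t(u-x))}{t}.$$
As $t\downarrow0$, the right side tends to $-\max_{y\in F(x)}\langle y,u-x\rangle=f(x,u)$. ∎

Conditions (i) and (ii) persist if we add to $\Phi$ a convex function of $w$ alone which is Lipschitz on bounded sets and sequentially $\tau$-lower semicontinuous.

## III. MAIN RESULTS

We begin with existence. The argument of Browder and Hess [6] takes a cluster point of the finite dimensional solutions and approaches it by a sequence of such solutions. It works on any compact Fréchet–Urysohn set. For the weak topology and a bounded single valued operator, the quasi-variational case is due to Kanzow and Steck [11].

On a set which is only sequential, the sequence required by Browder and Hess may not exist. We replace it by a chain of $\omega_1$ auxiliary inequalities. The use of such a chain is suggested by Arhangel'skii's free sequences [1].

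**Theorem 3.1.** *Let $K$ be a nonempty, convex, $\tau$-compact, sequential subset of $X$. Let $F:K\to2^{X^*}$ be admissible and let $G:K\to2^K$ have nonempty convex values. Assume the following:*

(i) *If $x_n\rightharpoonup x$, $w_n\in G(x_n)$, and $w_n\rightharpoonup w$, then $w\in G(x)$.*

(ii) *If $x_n\rightharpoonup x$ and $w\in G(x)$, then $d(w,G(x_n))\to0$.*

(iii) *Either $G(x)=K$ for all $x$, or $F(K)$ is bounded.*

*Then the solution set of $GQVI(K,F,G)$ is nonempty and $\tau$-compact.*

*Proof.* Let $M$, $g$, and $g_k$ be as in Lemma 2.3.

*Step 1. Finitely many test functions.* If $O\subset X$ is norm open, then $\{x:G(x)\cap O=\emptyset\}$ is sequentially closed by (ii), and hence closed. So $G$ is lower semicontinuous from $\tau$ to the norm topology. Its values are norm closed by (i). By Michael's selection theorem [17, Theorem 3.2″], a $\tau$ to norm continuous selection of $G$ passes through each point of the graph of $G$. Let $\Sigma$ be the set of all such selections, except that if $G\equiv K$ we keep only the constant ones. For a nonempty finite $A\subset\Sigma$ put
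$$V_A=\{x\in K: x\in G(x),\text{ and some }y\in M(x)\text{ has }\langle y,x-\sigma(x)\rangle\le0\text{ for all }\sigma\in A\}.$$

We claim that $V_A\ne\emptyset$. Write $A=\{\sigma_1,\dots,\sigma_m\}$. The closed convex hull $P$ of $\bigcup_i\sigma_i(K)$ is a norm compact subset of $K$, so $M(P)$ lies in a closed ball $B^*$ of $X^*$. Let $\Lambda$ be the standard simplex in $\mathbb R^m$. On the compact convex set $P\times\Lambda\times B^*$ consider the map
$$(x,\lambda,y)\mapsto\Big\{\sum_i\lambda_i\sigma_i(x)\Big\}\times\operatorname*{argmin}_{\mu\in\Lambda}\sum_i\mu_i\langle y,\sigma_i(x)\rangle\times M(x).$$
It has a closed graph and nonempty convex values, so it has a fixed point $(x,\lambda,y)$ by Fan's theorem [9]. Then $x\in G(x)$ and $\langle y,x\rangle=\min_i\langle y,\sigma_i(x)\rangle$, which proves the claim.

The sets $V_A$ decrease as $A$ increases. Hence some $\bar x\in K$ belongs to the $\tau$-closure of every $V_A$. The fixed point set of $G$ is sequentially closed by (i), so $\bar x\in G(\bar x)$.

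Fix $u\in G(\bar x)$. We shall prove that $f(\bar x,u)\le0$. Lemma 2.1 then shows that $\bar x$ is a solution.

Choose $\sigma_1,\sigma_2\in\Sigma$ with $\sigma_1(\bar x)=\bar x$ and $\sigma_2(\bar x)=u$. For $x\in V_{\{\sigma_1,\sigma_2\}}$ and a corresponding $y\in M(x)$,
$$\langle y,x-\sigma_i(\bar x)\rangle\le\langle y,\sigma_i(x)-\sigma_i(\bar x)\rangle,\qquad i=1,2.$$
By (iii), the right side either vanishes or tends to $0$ as $x$ tends to $\bar x$ in $\tau$. Thus:

$(*)$ For each $\varepsilon>0$, every $\tau$-neighborhood of $\bar x$ in $K$ contains a point $x$ with $g(x,\cdot)<\varepsilon$ on the segment $[\bar x,u]$.

*Step 2. Auxiliary inequalities.* For a countable set $E\subset Y$ define
$$Q(E)=\{q\in K:\langle e,q-\bar x\rangle=0\text{ for all }e\in E\},\qquad D(E)={\rm co}(Q(E)\cup\{u\}),$$
$$Z(E)=\{x\in Q(E):f(x,w)\le0\text{ for all }w\in D(E)\}.$$
These sets have the following property:

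$(**)$ If $E_1\subset E_2\subset\cdots$ have union $E$, $x_n\in Z(E_n)$, and $x_n\rightharpoonup x$, then $x\in Z(E)$.

Indeed, $x\in Q(E)\subset D(E)\subset D(E_n)$ for all $n$, and Lemma 2.2 applies. Taking all $E_n$ equal, we see that each $Z(E)$ is sequentially closed, and hence closed.

*Step 3. Every countable $E_0\subset Y$ is contained in a countable $E$ with $Z(E)\ne\emptyset$.* We choose points $x_n$ and increasing countable sets $E_n$ recursively, fixing an enumeration of each set as it is chosen. Given $E_0,\dots,E_{n-1}$, use $(*)$ to find $x_n\in K$ such that $g(x_n,\cdot)<1/n$ on $[\bar x,u]$ and
$$|\langle e,x_n-\bar x\rangle|<1/n$$
whenever $e$ is among the first $n$ elements of one of $E_0,\dots,E_{n-1}$.

For $k\in\mathbb N$ and rational $s\in[0,1]$, consider the set
$$\{q\in K:g_k(x_n,(1-s)q+su)<1/n\}.$$
It contains $\bar x$ because $g_k\le g$. Its complement in $K$ is sequentially closed by Lemma 2.3(ii), so it is relatively $\tau$-open. It therefore contains $Q(E')$ for some finite $E'\subset Y$. Let $E_n$ be the union of $E_{n-1}$ and these countably many finite sets.

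Letting $k\to\infty$, we obtain $f(x_n,(1-s)q+su)\le1/n$ for all $q\in Q(E_n)$ and all rational $s\in[0,1]$. By norm continuity,
$$f(x_n,\cdot)\le1/n\quad\text{on }D(E_n).$$

Put $E=\bigcup_nE_n$. Since $K$ is sequentially compact, a subsequence of $(x_n)$ has a $\tau$-limit $x$. For each $e\in E$ we have $\langle e,x_n-\bar x\rangle\to0$, so $x\in Q(E)$. Lemma 2.2, applied to $D(E)$, gives $x\in Z(E)$.

*Step 4. The chain.* Suppose that $f(\bar x,u)>0$. Then $\bar x$ belongs to none of the closed sets $Z(E)$. We define increasing countable sets $E_\alpha$ for $\alpha<\omega_1$, starting from the empty set and taking unions at limit ordinals.

Given $E_\alpha$, some basic neighborhood of $\bar x$ misses $Z(E_\alpha)$. Adjoin to $E_\alpha$ the finitely many functionals defining it, and enlarge the result by Step 3. This gives $E_{\alpha+1}$ with
$$Z(E_{\alpha+1})\ne\emptyset,\qquad Q(E_{\alpha+1})\cap Z(E_\alpha)=\emptyset. \tag{3.1}$$

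Let $W=\bigcup_{\alpha<\omega_1}Z(E_\alpha)$. Suppose $x_n\in Z(E_{\alpha_n})$ and $x_n\rightharpoonup x$. After passing to a subsequence, $(\alpha_n)$ is nondecreasing. With $\beta=\sup_n\alpha_n<\omega_1$ we have $\bigcup_nE_{\alpha_n}=E_\beta$, so $x\in Z(E_\beta)$ by $(**)$. Thus $W$ is sequentially closed, and hence compact.

By (3.1), the compact sets $W\cap Q(E_\alpha)$ are nonempty and form a decreasing family with empty intersection. This is impossible. Hence $f(\bar x,u)\le0$, and $\bar x$ is a solution.

*Step 5. Compactness.* Let $x_n$ be solutions with corresponding $y_n\in F(x_n)$, and let $x_n\rightharpoonup x$. By (i), $x\in G(x)$. By (ii) and (iii), $\limsup\langle y_n,x_n-w\rangle\le0$ for every $w\in G(x)$, and in particular for $w=x$. Pseudo-monotonicity and Lemma 2.1 show that $x$ is a solution. The solution set is therefore sequentially closed, and so it is compact. ∎

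We turn to necessity. The first case of the next proof adapts Klee's method of moving points along a ray [12]. The second case is needed because the failure can occur on sequentially compact sets, where no suitable ray exists.

**Theorem 3.2.** *Let $K$ be a convex $\tau$-compact subset of $X$ which is not convexly sequential. Then there is an admissible $F:X\to2^{X^*}$ with the following properties:*

(i) *$F$ is bounded on bounded sets, and $f(x,0)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

(ii) *For every $x\in X$ there is $w\in K$ with $f(x,w)>0$.*

*In particular, $GVI(K,F)$ has no solution and $0\notin F(X)$.*

*Proof.* We construct a function $\Phi$ which satisfies the hypotheses of Lemma 2.4, is $3$-Lipschitz in its second variable, and has the property that
$$\text{for every }x\in X\text{ there is }w\in K\text{ with }\Phi(x,w)<\Phi(x,x). \tag{3.2}$$
We then apply Lemma 2.4 to $\Phi(x,w)+d(w,K)^2$. Property (ii) follows from (3.2), and (i) follows from the lemma and the estimate
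$$f(x,0)\ge d(x,K)^2-d(0,K)^2-3\|x\|.$$

**Case 1.** *There is a sequence $(a_n)_{n\ge0}$ in $K$ such that no sequence $b_n\in{\rm co}\{a_k:k\ge n\}$ is $\tau$-convergent.*

Define a Lipschitz path $\gamma:[0,\infty)\to K$ by $\gamma(n+s)=(1-s)a_n+sa_{n+1}$ for $0\le s\le1$. If $t_n\to\infty$, then $\gamma(t_n)$ has no $\tau$-convergent subsequence. Put
$$\theta(x)=\sup_{t\ge0}\,(1+t)\big(1-(1+t)\|x-\gamma(t)\|\big)^+ .$$

Suppose $x_n\rightharpoonup x$. Then there is $T$ such that the terms with $t>T$ vanish at $x$ and at every $x_n$. Otherwise there would be $t_k\to\infty$ and points $z_k$ of the sequentially compact set $\{x,x_1,x_2,\dots\}$ with $\|z_k-\gamma(t_k)\|\to0$, and $\gamma(t_k)$ would have a convergent subsequence. In particular, $\theta$ is finite everywhere and $(\theta(x_n))$ is bounded.

Let $(r_k)_{k\ge1}$ enumerate the nonnegative rationals, and put
$$\Phi(x,w)=2\|w-\gamma(\theta(x))\|+\sum_{k\ge1}2^{-k}\|w-\gamma(r_k)\| .$$
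Since $\theta(\gamma(t))\ge1+t$ for all $t$, the point $w=\gamma(\theta(x))$ differs from $x$. For this point $\Phi(x,x)-\Phi(x,w)\ge\|x-w\|>0$, which is (3.2).

It remains to check Lemma 2.4(ii). Let $x_n\rightharpoonup x$ and $v_n=\gamma(\theta(x_n))$. Then
$$\delta_n=2\big[\|x_n-v_n\|-\|x-v_n\|\big]+\sum_k2^{-k}\big[\|x_n-\gamma(r_k)\|-\|x-\gamma(r_k)\|\big].$$
The brackets are uniformly bounded. Each has nonnegative lower limit, because the norm is $\tau$-lower semicontinuous and the $v_n$ lie in a norm compact set. Thus $\liminf\delta_n\ge0$, and if $\delta_n\to0$ then every bracket tends to $0$.

In that event the equicontinuous functions $t\mapsto\|x_n-\gamma(t)\|$ converge to $\|x-\gamma(t)\|$ on the rationals, and hence uniformly on $[0,T]$. It follows that $\theta(x_n)\to\theta(x)$, and so $\Phi(x_n,w)\to\Phi(x,w)$ for all $w$.

**Case 2.** *For every sequence $(a_n)$ in $K$, some sequence $b_n\in{\rm co}\{a_k:k\ge n\}$ is $\tau$-convergent.*

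Choose a convex sequentially closed set $C\subset K$ and a point $p\notin C$ in its $\tau$-closure. Note that $C$ is norm closed.

We first show that $d(\cdot,C)$ is sequentially $\tau$-lower semicontinuous. Let $x_n\rightharpoonup x$, and let $a_n\in C$ satisfy $\|x_n-a_n\|\le c$. Suitable convex combinations of the tails of $(a_n)$ converge to some $b\in C$. The same combinations of $(x_n)$ converge to $x$. Hence $\|x-b\|\le c$, as required.

Consider the $\tau$-closed convex neighborhoods of $p$ in $K$. Every finite intersection of them meets $C$, but the intersection of all of them does not. Choose a subfamily $\{N_\alpha:\alpha<\kappa\}$, of least cardinality $\kappa$, whose intersection misses $C$. Then $\kappa$ is infinite, and $K_\alpha=\bigcap_{\beta\le\alpha}N_\beta$ meets $C$ for each $\alpha<\kappa$. Put
$$\psi_\alpha=d(\cdot,K_\alpha)\quad(\alpha<\kappa),\qquad\psi_\kappa=\sup_{\alpha<\kappa}\psi_\alpha .$$
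These functions increase with $\alpha$ and are bounded above by $\|\cdot-p\|$. They are convex and $1$-Lipschitz, and they are $\tau$-lower semicontinuous because the $K_\alpha$ are compact.

We have $\psi_\kappa>0$ on $C$. Its infimum over $C$ is also positive. Indeed, if $a_n\in C$ and $\psi_\kappa(a_n)\to0$, then convex combinations of the tails converge to a point of $C$ at which $\psi_\kappa$ vanishes. Denote this infimum by $2m$.

For $x\in X$ and $0<s\le m$, let $\alpha(x,s)$ be the least $\alpha<\kappa$ with $\psi_\alpha(x)>s$, and let $\alpha(x,s)=\kappa$ if there is none. Define
$$\Theta(x,w)=\frac1m\int_0^m\psi_{\alpha(x,s)}(w)\,ds,\qquad\Phi(x,w)=\Theta(x,w)+2d(w,C).$$
The integrand is bounded and nondecreasing in $s$, so the integral exists. Each $\Theta(x,\cdot)$ is convex and $1$-Lipschitz.

We verify (3.2). If $x\notin C$, choose $w\in C$ with $\|x-w\|<2d(x,C)$. Then
$$\Phi(x,w)\le\Theta(x,x)+\|x-w\|<\Phi(x,x).$$
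If $x\in C$, then $\beta=\alpha(x,m)<\kappa$. Any $w\in K_\beta\cap C$ has $\Phi(x,w)=0$, whereas $\Phi(x,x)\ge m^{-1}\int_0^ms\,ds>0$.

By the remark after Lemma 2.4, it remains to check condition (ii) of that lemma for $\Theta$. Let $x_n\rightharpoonup x$. Write $\alpha_n(s)=\alpha(x_n,s)$, $\alpha(s)=\alpha(x,s)$, and
$$\Delta_n(s)=\psi_{\alpha_n(s)}(x_n)-\psi_{\alpha_n(s)}(x),\qquad\eta(s)=s-\sup\{\psi_\beta(x):\beta<\alpha(s)\},$$
where the supremum of the empty set is $0$. The $\Delta_n$ are uniformly bounded, $\delta_n=m^{-1}\int_0^m\Delta_n$, and $\eta\ge0$.

The set $\{\psi_\beta(x):\beta<\kappa\}$ is a well-ordered subset of $\mathbb R$. Each point of its closure is therefore isolated from the right, and so the closure is countable. Since $\eta$ can vanish only on this closure, $\eta>0$ almost everywhere.

Fix $s$. Lower semicontinuity gives $\alpha_n(s)\le\alpha(s)$ for all large $n$. If $\alpha_n(s)<\alpha(s)$, then $\psi_{\alpha_n(s)}(x_n)>s$, and hence
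$$\Delta_n(s)\ge\eta(s). \tag{3.3}$$
If $\alpha_n(s)=\alpha(s)$, then $\Delta_n(s)=\psi_{\alpha(s)}(x_n)-\psi_{\alpha(s)}(x)$, and this expression has nonnegative lower limit. So the negative parts of the $\Delta_n$ tend to $0$ pointwise, and thus in $L^1$. This proves $\liminf\delta_n\ge0$.

If $\delta_n\to0$, it follows that $\Delta_n\to0$ in $L^1$. Every subsequence then has a further subsequence along which $\Delta_n\to0$ almost everywhere. Along it, (3.3) shows that for almost every $s$ we eventually have $\alpha_n(s)=\alpha(s)$. By dominated convergence, $\Theta(x_n,w)\to\Theta(x,w)$ along that subsequence, and hence along the whole sequence. ∎

When $K$ is sequential, the next result and Theorem 3.1 describe the possible solution sets completely. When it is not, the result produces a solution set which is not compact.

**Theorem 3.3.** *Let $K$ be convex and $\tau$-compact. Every nonempty sequentially closed set $S\subset K$ is the solution set of $GVI(K,F)$ for some bounded admissible $F$.*

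*Proof.* Choose $p\in S$ and let $J(x)$ be the subdifferential of $\|\cdot-p\|$ at $x$. By Lemma 2.4, $J$ is admissible. Put
$$F(x)=\{sz:0\le s\le1,\ z\in J(x)\}\quad(x\in S),\qquad F(x)=J(x)\quad(x\in K\setminus S).$$
Each point of $S$ is a solution, because $0\in F(x)$ there. No other point is, because $f(x,p)=\|x-p\|>0$ off $S$. Properties (a) and (b) are clear.

Let $x_n$, $y_n$, $x$, and $u$ be as in (c), and pass to a subsequence realizing the lower limit. Write $y_n=s_nz_n$ with $z_n\in J(x_n)$. We may assume that $s_n\to s$ and that either all $s_n=1$ or all $x_n\in S$. In the second case $x\in S$, so in both cases $sJ(x)\subset F(x)$. If $s=0$, take $y_u=0$. If $s>0$, then $\limsup\langle z_n,x_n-x\rangle\le0$, and we take $y_u=sz_u$, where $z_u$ is supplied by (c) for $J$. ∎

## IV. COMPARISON OF COUNTABILITY CONDITIONS

We now place our hypothesis among those used earlier. Let $K$ be a nonempty convex $\tau$-compact set, and consider the following conditions.

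(1) $K$ is almost $\sigma$-compact, or equivalently norm separable.

(2) $K$ is Fréchet–Urysohn.

(3) $K$ is sequential.

(4) For every admissible $F$, the solution set of $GVI(K,F)$ is nonempty and $\tau$-compact.

(5) For every admissible $F$, the problem $GVI(K,F)$ has a solution.

(6) $K$ is convexly sequential.

Condition (1) is the one in [14]. Condition (2) holds for all weakly compact sets and underlies the argument in [6]. For the unit ball of $Y^*$, condition (6) is known as property $(\mathcal E')$ of $Y$ [15].

A Banach space has *Corson's property* (C) if every family of closed convex sets with empty intersection contains a countable subfamily with empty intersection [7]. Martínez-Cervantes and Poveda [16] proved that, under the Proper Forcing Axiom (PFA), the following are equivalent for any Banach space $Y$: property (C), property $(\mathcal E')$, and weak\* sequentiality of the dual ball.

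**Theorem 4.1.** *Let $K$ be nonempty, convex, and $\tau$-compact. Then*

(i) $(1)\Rightarrow(2)\Rightarrow(3)\Leftrightarrow(4)\Rightarrow(5)\Rightarrow(6)$.

(ii) *If PFA holds and $K$ is the closed unit ball of $X=Y^*$, then each of* (3)–(6) *is equivalent to property* (C) *of $Y$.*

*Proof.* Under (1), the compact Hausdorff space $(K,\tau)$ is a continuous image of a separable metric space, so it is metrizable and satisfies (2). The implications $(2)\Rightarrow(3)$ and $(4)\Rightarrow(5)$ are immediate. Theorems 3.1, 3.3, and 3.2 give $(3)\Rightarrow(4)$, $(4)\Rightarrow(3)$, and $(5)\Rightarrow(6)$, respectively. Part (ii) follows from (i) and [16]. ∎

One might try to deduce Theorem 3.1 from the theory for nets, by showing that admissible operators on sequential sets satisfy (c) for nets as well. This is false.

**Example 4.2.** Let $\mathcal A$ be an infinite maximal family of infinite subsets of $\mathbb N$ with pairwise finite intersections. In $\mathbb N\cup\mathcal A$ let the integers be isolated, and let a basic neighborhood of $a\in\mathcal A$ consist of the point $a$ and all but finitely many of its elements. Let $S=\mathbb N\cup\mathcal A\cup\{\infty\}$ be the one point compactification.

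Take $Y=C(S)$ and $X=Y^*=\ell^1(S)$. Let $K$ be the set of probability measures, and write $\epsilon_s$ for the unit mass at $s$. By [15], the dual ball of $C(S)$ is sequential whenever $S$ is a scattered compact space of countable height. Hence $K$ is sequential.

For $n\ge2$ define $y_n\in\ell^\infty(S)$ to be $1$ at the integer $1$, $-1$ at each $a\in\mathcal A$ containing $n$, and $0$ elsewhere. Put $F(\epsilon_n)=[0,1]\,y_n$ for $n\ge2$, and $F(x)=\{0\}$ at all other points.

To verify (c), we may pass to subsequences, and the only nontrivial case is that of the points $\epsilon_{n_k}$ and functionals $s_ky_{n_k}$ with $n_k\to\infty$. By maximality we may assume that all $n_k$ belong to one $a\in\mathcal A$, so that the limit is $\epsilon_a$. Then $\langle s_ky_{n_k},\epsilon_{n_k}-\epsilon_a\rangle=s_k$. The hypothesis of (c) forces $s_k\to0$, and $y_u=0$ serves. So $F$ is admissible.

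On the other hand, some net of points $\epsilon_n$, $n\ge2$, converges to $\epsilon_\infty$, and
$$\langle y_n,\epsilon_n-\epsilon_\infty\rangle=0,\qquad\langle y_n,\epsilon_n-\epsilon_1\rangle=-1<0=f(\epsilon_\infty,\epsilon_1).$$
Thus (c) fails for nets. No sequence of the points $\epsilon_n$ converges to $\epsilon_\infty$, so this set also separates (3) from (2).

We do not know whether (5) can be proved equivalent to (3), or to (6), without additional axioms.

## V. APPLICATIONS TO COERCIVE OPERATORS ON DUAL SPACES

In this section $X=Y^*$ and $\tau$ is its weak\* topology. The first theorem contains [14, Theorem 5.2], since the unit ball of a reflexive space is Fréchet–Urysohn.

**Theorem 5.1.** *Each of the following statements implies the next.*

(i) *The closed unit ball of $X$ is sequential.*

(ii) *$GVI(K,F)$ has a solution whenever $K$ is convex and $\tau$-closed, $F$ is admissible on $K$, and there are $z_0\in K$ and $R>\|z_0\|$ with $f(x,z_0)>0$ for all $x\in K$ of norm $R$.*

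(iii) *$Y\subset F(X)$ whenever $F$ is admissible on $X$, is bounded on bounded sets, and satisfies $f(x,0)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

(iv) *The closed unit ball of $X$ is convexly sequential.*

*Under PFA all four are equivalent to Corson's property* (C) *of $Y$.*

*Proof.* Assume (i). Theorem 3.1 gives a solution $x_0$, with functional $y_0$, on $K\cap\overline B(0;R)$. Since $f(x_0,z_0)\le0$, we have $\|x_0\|<R$. For $u\in K$ and small $t>0$, the point $x_0+t(u-x_0)$ lies in $K\cap\overline B(0;R)$. Hence $\langle y_0,x_0-u\rangle\le0$, which proves (ii).

For $e\in Y$ the operator $F-e$ is again admissible. Applying (ii) to it with $K=X$ and $z_0=0$ gives (iii). Theorem 3.2 shows that (iii) implies (iv), and the last assertion follows from [16]. ∎

For many classical spaces the question is decided without any additional axiom.

**Corollary 5.2.** *Statements* (i)–(iv) *of Theorem 5.1 all hold if $Y$ is separable. In each of the following cases they are equivalent to one another and to the condition given:*

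(a) *For $X=\ell^\infty(\Gamma)$ and $Y=\ell^1(\Gamma)$: the set $\Gamma$ is countable.*

(b) *For $X=Z^{**}$ and $Y=Z^*$, with $Z$ a separable Banach space: $Z$ has no subspace isomorphic to $\ell^1$.*

*In particular they all fail in $(\ell^\infty)^*$ and in $(L^\infty[0,1])^*$.*

*Proof.* If $Y$ is separable, the unit ball of $X$ is metrizable. If $\Gamma$ is uncountable, the countably supported elements of the unit ball of $\ell^\infty(\Gamma)$ form a convex, sequentially closed, dense proper subset. This proves (a).

If $Z$ is separable and does not contain $\ell^1$, the unit ball of $Z^{**}$ is Fréchet–Urysohn by the theorems of Odell and Rosenthal [18] and of Bourgain, Fremlin, and Talagrand [2]. A subspace of $Z$ isomorphic to $\ell^1$ is weakly sequentially complete and not reflexive. Its unit ball is therefore sequentially closed but not closed in $Z^{**}$. This proves (b). ∎

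The operators in Theorem 3.2 take values in the full dual $X^*$, and one may ask what happens when the values are required to lie in $Y$. Existence can still fail.

**Example 5.3.** Let $Y=\ell^\infty$, let $K$ be the unit ball of $X$, and let $P:X\to\ell^1$ be restriction to $c_0$. By Phillips' lemma [8], $P$ sends $\tau$-convergent sequences to norm convergent ones. Following Kakutani [10], put $T(v)=(1-\|v\|_1,v_1,v_2,\dots)$. This is a continuous self-map of the unit ball of $\ell^1$ with no fixed point.

The single valued operator $F(x)=Px-T(Px)\in c_0\subset Y$ is sequentially continuous from $\tau$ to the norm topology, so it is admissible. With $w=T(Px)\in K$ we have
$$\langle F(x),x-w\rangle=\|Px-T(Px)\|_2^2>0 .$$
Hence $GVI(K,F)$ has no solution.

For equations with values in $Y$, however, sequential compactness is enough. The next theorem applies to every Asplund space $Y$ [8, Chapter XIII]. One such space is $C[0,\omega_1]$, for which the statements of Theorem 5.1 fail: the probability measures with no mass at $\omega_1$ form a convex sequentially closed set which is not closed.

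**Theorem 5.4.** *Suppose the closed unit ball of $X=Y^*$ is sequentially compact. Let $F$ be admissible on $X$, and assume the following:*

(i) *$F(x)\subset Y$ for every $x\in X$.*

(ii) *For some $R>0$, $f(x,0)>0$ whenever $\|x\|=R$.*

*Then $0\in F(x)$ for some $x$ with $\|x\|<R$.*

*Proof.* Put $K=\overline B(0;R)$. For nonempty finite $A\subset K$, let $U_A$ be the set of $x\in K$ with $f(x,\cdot)\le0$ on ${\rm co}\,A$. The fixed point argument in Step 1 of Theorem 3.1, applied to constant maps, does not use sequentiality. Together with $f\le g$, it shows that $U_A\ne\emptyset$. Choose $\bar x$ in the $\tau$-closure of every $U_A$.

We recursively choose $x_n\in K$, $y_n\in F(x_n)$, and enumerated countable sets $N_n\subset K$. Let $A_n$ consist of $\bar x$ and the first $n$ elements of each of $N_1,\dots,N_{n-1}$. By (i) there is $x_n\in U_{A_n}$ with $|\langle y_k,x_n-\bar x\rangle|<1/n$ for $k<n$. By Lemma 2.1 there is $y_n\in F(x_n)$ with $\langle y_n,x_n-w\rangle\le0$ for all $w\in A_n$. Finally choose $N_n$ so that
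$$\sup_{w\in N_n}\langle y,w\rangle=R\|y\|\qquad\text{for all }y\in{\rm span}\{y_1,\dots,y_n\}.$$
With $N=\bigcup_nN_n$ in place of $N_n$, this identity holds on the closed span $Y_0$ of all the $y_n$.

Pass to a subsequence with $x_n\rightharpoonup x$. Then $\langle y_k,x-\bar x\rangle=0$ for every $k$, and so
$$\langle y_n,x_n-x\rangle=\langle y_n,x_n-\bar x\rangle\le0 .$$
By (2.1) these numbers tend to $0$, and (c) yields
$$f(x,w)\le\liminf_{n\to\infty}\langle y_n,x-w\rangle\qquad\text{for all }w\in X .$$
The uniform boundedness principle shows that $(y_n)$ is bounded. Let $y$ be one of its weak\* cluster points in $X^*$. The last inequality and the separation theorem give $y\in F(x)\subset Y$. Thus $y$ is a weak cluster point of $(y_n)$ in $Y$, and so $y\in Y_0$.

Each $w\in N$ belongs to $A_n$ for all large $n$, so $\langle y,x-w\rangle\le0$. Taking the supremum over $N$ gives $\langle y,x\rangle+R\|y\|\le0$. By (ii), $\|x\|<R$. Since $(R-\|x\|)\|y\|\le0$, we conclude that $y=0$. ∎
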